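# When Does a Lifted Input–Output State Contain the LQG Controller? A Sharp Memory Threshold for Generic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several direct data-driven designs search for a static gain on a lifted state made of a window of past inputs and $n$ selected past output samples, where $n$ is the plant order. Without noise, the discarded samples are redundant. This paper determines when discarding them loses performance under noise. We consider plants with $m\le n$ inputs, $p\le n$ outputs and no feedthrough, with positive definite weights and noise covariances. The benchmark is the strictly causal linear-quadratic-Gaussian (LQG) controller. For almost every plant, a linear finite-memory controller can attain the LQG cost if and only if every output is read and the $m$ shortest of the $m+p$ channel buffers together hold at least $n$ samples. Hence, for almost every plant, a suitable selection is lossless if $p\le m$, whereas for $p>m$ a positive gap remains uniformly over all windows, selections and gains. A two-state family shows that the cost ratio is unbounded. For $p>m$ and almost every plant, any fixed linear compression of the output window into fewer than $pn/m$ numbers misses the optimum for almost all noise covariances. In contrast, $n$ combinations built from the Kalman gain always suffice.

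**Index Terms**—Data-driven control, noisy measurements, LQG control, non-minimal state, zero dynamics.

## I. Introduction

Data-driven output feedback is commonly reduced to state feedback by treating past inputs and outputs as a state [3]. For plants with several outputs, the full history is in general redundant, and the resulting data matrices lose rank. Alsalti, Lopez and Müller [2] remove this difficulty by keeping all past inputs but only $n$ past output samples.

Modares, Charalambous and Modares [1] use this lifted state for stochastic control with noisy measurements. They observe that a robustification term in their synthesis may leave a persistent gap to the LQG cost. A related state, compressed by a singular value decomposition, is used for covariance steering in [4]. Under noise, however, the discarded samples carry information. A question therefore precedes the choice of synthesis method: does *any* gain on the lifted state achieve the LQG cost?

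The closest results concern full histories. Al Makdah *et al.* [5] express the LQG controller as a static gain on $n(m+p)$ samples, and leave the choice of nonredundant windows for future work. Equivalences between dynamic controllers and history gains are also used in [6], and truncation errors are bounded in [7], [8]. By classical realization theory [9], a common window as long as the controller's observability index suffices. These results do not decide what happens when individual samples are removed while the window is allowed to grow.

This paper settles that question for linear time-invariant controllers under Assumption 1 below. Its contributions are as follows.

1. **A sharp memory threshold:** For almost every plant, we characterize all per-channel memory budgets that attain the LQG cost, allowing arbitrary lags (Theorem 1). The least total memory is $n+p\lceil n/m\rceil$ samples (Corollary 1).

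2. **A dichotomy for the lifted state:** For almost every plant, $n$ selected output samples can be lossless exactly when $p\le m$. Otherwise $n+(p-m)\lceil n/m\rceil$ are needed, even to approach the optimum (Theorem 2). The loss is unbounded over plants with $(n,m,p)=(2,1,2)$ (Theorem 4).

3. **The role of the noise model:** For $p>m$ and almost every plant, an output compression that is lossless on a set of noise covariances of positive measure needs at least $pn/m$ rows (Theorem 3). A compression adapted to the covariances needs only $n$ (Proposition 1).

Counting the coefficients of a polynomial representation is related to the Singleton bound [10] and the generalized weights [11] of convolutional codes, where similar expressions occur. Here the counts are per channel, the implementation must be stabilizing, and the lower bounds must survive approximation with unbounded lags.

*Notation and definitions:* The symbol $\lambda$ denotes the unit delay, and $\|T\|_2^2=\sum_i\|T_i\|_F^2$ for $T=\sum_iT_i\lambda^i$. "Almost every plant" refers to Lebesgue measure on $(A,B,C)$, with the other data fixed. A polynomial matrix of full row rank is left prime if its maximal minors have no common complex zero.

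## II. Problem Statement

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and independent white noises $w_k\sim\mathcal N(0,W)$ and $v_k\sim\mathcal N(0,V)$. The cost is

$$J=\lim_{\tau\to\infty}\frac1\tau\sum_{k=0}^{\tau-1}\mathbb E\big[y_k^\top Qy_k+u_k^\top Ru_k\big].$$

The following assumption is in force throughout.

**Assumption 1.** The matrices $Q,R,W,V$ are positive definite, $1\le m,p\le n$, $(A,B)$ is stabilizable, and $(A,C)$ is detectable.

Let $\mathcal U_k$ and $\mathcal Y_k$ stack the inputs and outputs at times $k-L,\dots,k-1$. For $\bar\Theta\in\mathbb R^{r\times pL}$, the lifted state and its feedback law are

$$z_k=\begin{bmatrix}\mathcal U_k\\ \bar\Theta\mathcal Y_k\end{bmatrix},\qquad u_k=K_zz_k.\tag{2}$$

We call $\bar\Theta$ a *selector* if its rows are distinct rows of the identity. We call it *admissible* if $r=n$ and $\bar\Theta\mathcal O_L$ is invertible, where $\mathcal O_L$ stacks $C,CA,\dots,CA^{L-1}$. The state of [1], [2] is (2) with an admissible selector.

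To treat all selections together, let $s_k=(u_k,y_k)$, and call its $m+p$ components $s^c_k$ *channels*. A *finite-memory controller* is a law

$$u_k=\sum_{c=1}^{m+p}\sum_{j\in S_c}\kappa_{c,j}\,s^c_{k-j},\qquad \kappa_{c,j}\in\mathbb R^m,\tag{3}$$

with finite sets $S_c$ of positive lags. It *obeys the budget* $\ell\in\{0,1,\dots,\infty\}^{m+p}$ if $|S_c|\le\ell_c$ for all $c$. It is *stabilizing* if the closed-loop matrix acting on $(x_k,\mathcal U_k,\mathcal Y_k)$ is Schur, with $L$ at least the largest lag.

These laws do not use $y_k$. We therefore compare them with the optimal cost $J^\star$ over strictly causal controllers.

**Definition 1.** The matrix $\bar\Theta$ is *lossless* if some stabilizing law (2) has cost $J^\star$.

**Problem 1:** Determine which budgets attain $J^\star$ and when lossless matrices $\bar\Theta$ exist. If no selector with $n$ rows is lossless, determine whether longer windows close the gap.

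## III. Finite-Memory Representation of the LQG Controller

This section relates the cost to the Markov parameters of the controller. It then establishes the generic properties on which the main results rest.

### A. Cost and Internal Stability

Let $P$ and $\Sigma$ be the stabilizing solutions of the control and filtering Riccati equations, with state weight $C^\top QC$. Set

$$F=-(R+B^\top PB)^{-1}B^\top PA,\qquad \Sigma_\nu=C\Sigma C^\top+V,\qquad H=A\Sigma C^\top\Sigma_\nu^{-1}.$$

The matrices $A_f=A+BF$ and $A_o=A-HC$ are Schur. With $A_c=A+BF-HC$, the LQG controller is

$$\xi_{k+1}=A_c\xi_k+Hy_k,\qquad u_k=F\xi_k,\tag{4}$$

and its transfer matrix is $\mathcal K^\star=\lambda F(I-\lambda A_c)^{-1}H$.

Write (3) as $D(\lambda)u=N(\lambda)y$, with $D(0)=I$ and $N(0)=0$. Its transfer matrix is $\mathcal K=D^{-1}N=\sum_{i\ge1}\mathcal K_i\lambda^i$. The controller is stabilizing if and only if the polynomial

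$$\chi=\det(I-\lambda A)\,\det\big(D-\lambda NC(I-\lambda A)^{-1}B\big)\tag{5}$$

has no zero in $|\lambda|\le1$. If $\mathcal K=\mathcal K^\star$, the separation principle gives

$$\chi=\frac{\det D}{\det(I-\lambda A_c)}\,\det(I-\lambda A_f)\det(I-\lambda A_o).\tag{6}$$

**Lemma 1.** If the costs of a sequence of stabilizing controllers (3) tend to $J^\star$, then $\mathcal K_i\to\mathcal K_i^\star$ for every fixed $i$. In particular, $J=J^\star$ implies $\mathcal K=\mathcal K^\star$.

*Proof.* Run the Kalman predictor $\hat x_{k+1}=A\hat x_k+Bu_k+H\nu_k$, $\nu_k=y_k-C\hat x_k$, alongside the stationary loop. The innovation $\nu$ is white with covariance $\Sigma_\nu\succeq V$. Moreover, $u-F\hat x=\Delta(\lambda)\nu$ for a stable, strictly causal $\Delta$. The standard completion of squares [12] gives

$$J-J^\star=\mathbb E\big[(u_k-F\hat x_k)^\top(R+B^\top PB)(u_k-F\hat x_k)\big]\ge\|R^{1/2}\Delta V^{1/2}\|_2^2.$$

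Thus $\|\Delta\|_2\to0$. With $X=\lambda(I-\lambda A_f)^{-1}(H+B\Delta)$, we have $\hat x=X\nu$ and

$$\mathcal K=(FX+\Delta)(I+CX)^{-1}.$$

Hence $\mathcal K_i$ is a polynomial in $\Delta_1,\dots,\Delta_i$, equal to $\mathcal K_i^\star$ at $\Delta=0$. ∎

An implementation of $\mathcal K^\star$ may have unstable hidden modes. They can be removed without lengthening any buffer.

**Lemma 2.** If a controller (3) has $D^{-1}N=\mathcal K^\star$, then there is a stabilizing one with $D_0^{-1}N_0=\mathcal K^\star$ such that no column of $[D_0\ N_0]$ has larger degree than the same column of $[D\ N]$.

*Proof.* Extract a greatest common left divisor, $[D\ N]=U[D_0\ N_0]$, so that $[D_0\ N_0]$ is left prime. After moving a unimodular factor from one term to the other, we may take $U$ column reduced [9]. This means $U=\tilde U\operatorname{diag}(\lambda^{d_i})$ with $d_i\ge0$ and $\tilde U(\infty)$ finite and invertible. So $U^{-1}$ is bounded as $\lambda\to\infty$, and the degree claim follows. Since $U(0)D_0(0)=I$, a constant left factor normalizes $D_0(0)=I$.

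Up to sign, each maximal minor of $[D_0\ N_0]=D_0[I\ \mathcal K^\star]$ equals $\mu\det D_0$, where $\mu$ is $1$ or a minor of $\mathcal K^\star$. By Bézout's identity, $1/\det D_0$ is a polynomial combination of these $\mu$. Each $\mu\det(I-\lambda A_c)$ is a polynomial by the Schur complement formula. Therefore $\det D_0$ divides $\det(I-\lambda A_c)$, and (6) proves stability. ∎

### B. Generic Zero Dynamics

We first show that a generic plant has a generic LQG controller, for any fixed weights and covariances.

**Lemma 3.** Let $\phi$ be a nonzero polynomial in the entries of $(A_c,H,F)$, or in those of $(A,C,F)$. Then $\phi\ne0$ for almost every plant. Moreover, $A$ and $A_o$ have no common eigenvalue for almost every plant.

*Proof.* The stabilizable and detectable triples form an open set $\Omega$ of full measure. It is connected, because $(tA,B,C)\in\Omega$ for $0\le t\le1$, and $\Omega$ contains every triple with $A=0$. By the implicit function theorem, $P$ and $\Sigma$ are real analytic on $\Omega$. An analytic function on $\Omega$ that is nonzero somewhere is nonzero almost everywhere. For the first claim, it thus suffices to show that each of the two triples ranges over a set with nonempty interior.

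Take $A$ Schur and invertible, $(A,C_0)$ observable, and $(B,C)=\epsilon(B_0,C_0)$. The Riccati equations show that $H/\epsilon$ and $F/\epsilon^3$ extend analytically to $\epsilon=0$, where

$$A_c=A,\qquad H/\epsilon=A\Sigma_0C_0^\top V^{-1},\qquad F/\epsilon^3=-R^{-1}B_0^\top P_0A.$$

Here $\Sigma_0=\sum_kA^kW(A^\top)^k\succ0$ and $P_0=\sum_k(A^\top)^kC_0^\top QC_0A^k\succ0$. At $\epsilon=0$, the maps sending $(A,C_0,B_0)$ to $(A_c,H/\epsilon,F/\epsilon^3)$ and to $(A,C_0,F/\epsilon^3)$ have block triangular Jacobians with invertible diagonal blocks. They are therefore local diffeomorphisms for small $\epsilon\ne0$.

For the second claim, take $A=\operatorname{diag}(a_i)$ with distinct $a_i\in(0,1)$. The eigenvalues of $A_o$ are

$$a_i-\epsilon^2a_i(\Sigma_0C_0^\top V^{-1}C_0)_{ii}+O(\epsilon^4).$$

The $i$th coefficient of $\epsilon^2$ is a nonzero polynomial in $C_0$, as is seen by keeping only column $i$ of $C_0$. For some $C_0$, all $n$ coefficients are therefore nonzero. So the resultant of the two characteristic polynomials does not vanish identically on $\Omega$. ∎

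Fix a set $\mathcal I$ of $m$ channels, of which $q$ are outputs. Exactly $q$ input channels then lie outside $\mathcal I$. For a strictly causal $\mathcal K$, let $\mathcal K_1^{\mathcal I}$ be the $q\times q$ submatrix of $\mathcal K_1$ whose rows are the inputs outside $\mathcal I$ and whose columns are the outputs inside $\mathcal I$. Empty matrices count as invertible.

Suppose $\mathcal K_1^{\mathcal I}$ is invertible and $e\notin\mathcal I$. There is a unique solution $g=(u,y)$ of $u=\mathcal Ky$ such that

$$g_k=0\ \ (k\le-2),\qquad g^e_k=\delta_{k,0},\qquad g^c\equiv0\ \ (c\notin\mathcal I\cup\{e\}).\tag{7}$$

Indeed, the outputs in $\mathcal I$ at time $k$ are solved recursively from the prescribed inputs at time $k+1$. We call $g$ the *test trajectory*. The vector $g_k$ depends continuously on $\mathcal K_1,\dots,\mathcal K_{k+2}$.

For the controller (4), this submatrix is $F^\circ H^\circ$, where $F^\circ$ and $H^\circ$ are the corresponding rows of $F$ and columns of $H$. When it is invertible, define

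$$\mathcal V=\ker F^\circ,\qquad d=n-q,\qquad E=-(F^\circ H^\circ)^{-1}F^\circ A_c,\qquad Z=(A_c+H^\circ E)|_{\mathcal V}.$$

Then $\dim\mathcal V=d$ and $Z\mathcal V\subseteq\mathcal V$. For $c\in\mathcal I$, let $f_c$ be the restriction to $\mathcal V$ of the row of $F$ (for an input) or of $E$ (for an output) belonging to $c$. If all channels outside $\mathcal I$ vanish at times $k$ and $k+1$, then (4) gives

$$\xi_k\in\mathcal V,\qquad \xi_{k+1}=Z\xi_k,\qquad s^c_k=f_c\xi_k\quad(c\in\mathcal I).\tag{8}$$

For an input channel, the last identity needs only $\xi_k\in\mathcal V$. Let $b_e\in\mathcal V$ be the state $\xi_1$ along the test trajectory. Then

$$g^c_k=f_cZ^{k-1}b_e\qquad(c\in\mathcal I,\ k\ge1).\tag{9}$$

**Lemma 4.** For almost every plant, the following hold for every $\mathcal I$.

- (G1) $F^\circ H^\circ$ and $Z$ are invertible.
- (G2) Any $d$ distinct pairs $(c,j)$ with $c\in\mathcal I$ and $j\ge0$ give linearly independent functionals $f_cZ^{-j}$.
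- (G3) For each $e\notin\mathcal I$, the vectors $b_e,Zb_e,\dots,Z^{d-1}b_e$ form a basis of $\mathcal V$.

*Proof.* Where the first $q$ columns of $F^\circ$ are independent, $\mathcal V$ has a basis depending rationally on $F^\circ$. Each of the countably many conditions then says that a rational function of $(A_c,H,F)$ is nonzero. By Lemma 3, it suffices to exhibit, for each condition, one triple satisfying it. The triple need not come from a plant.

Take the state $(\alpha,\zeta)\in\mathbb R^q\times\mathbb R^d$. Let the inputs outside $\mathcal I$ equal $\alpha$, and let each input $c\in\mathcal I$ equal $f_c\zeta$, for rows $f_c$ to be chosen. Set

$$\alpha_{k+1}=\big(s^c_k-f_c\zeta_k\big)_{c\in\mathcal I\text{ an output}},\qquad \zeta_{k+1}=Z\zeta_k+\mathbf 1\sum_{e\notin\mathcal I}s^e_k,$$

with $Z=\operatorname{diag}(1,\dots,d)$ and $\mathbf 1$ the all-ones vector. For this system $F^\circ H^\circ=I$, the quantities in (8) are the chosen $Z$ and $f_c$, and $b_e=\mathbf 1$. So (G1) and (G3) hold.

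Given $d$ pairs, of which $d_c$ belong to channel $c$, partition $\{1,\dots,d\}$ into blocks of sizes $d_c$. Let $f_c$ be the indicator of block $c$. The matrix of the functionals is block diagonal, with blocks $[i^{-j}]$ built from distinct positive nodes $i$ and distinct exponents $j$. Each block is nonsingular by Descartes' rule of signs. ∎

## IV. Optimal Control from the Lifted State

### A. The Memory Threshold

Let $\sigma(\ell)$ be the sum of the $m$ smallest entries of the budget $\ell$.

**Theorem 1.** Under Assumption 1, for almost every plant, the following hold for every budget $\ell$.

1. Suppose that
$$\sigma(\ell)\ge n\quad\text{and}\quad \ell_c\ge1\text{ for every output channel }c.\tag{10}$$
Then $J^\star$ is attained by a stabilizing controller (3) that uses only lags $j\le\ell_c$ on each channel $c$.

2. If (10) fails, no stabilizing controller (3) obeying $\ell$ attains $J^\star$. If in addition at least $m+1$ entries of $\ell$ are finite, the infimum of $J$ over these controllers, with arbitrary lags, exceeds $J^\star$.

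*Proof.* Assume (G1)–(G3). Let $\mathcal I$ index $m$ smallest entries of $\ell$.

*Part 1.* Since $q\le n\le\sigma(\ell)$, we can choose finite $\ell'_c\le\ell_c$ for $c\in\mathcal I$ with sum $n$, and with $\ell'_c\ge1$ on outputs. Put $h=\max_{c\in\mathcal I}\ell'_c\ge1$. For $e\notin\mathcal I$, put $\ell'_e=h$, which is at most $\ell_e$.

Consider a trajectory of (4) on $[-h,0]$ on which all stored samples $s^c_{-j}$, $1\le j\le\ell'_c$, vanish. The channels outside $\mathcal I$ vanish on $[-h,-1]$. By (8), $\xi_{-1}\in\mathcal V$ and

$$f_cZ^{1-j}\xi_{-1}=0$$

for $1\le j\le\ell'_c$ if $c\in\mathcal I$ is an input, and for $2\le j\le\ell'_c$ if it is an output. These are $n-q=d$ distinct pairs, so (G2) gives $\xi_{-1}=0$. Also $y_{-1}=0$, and hence $u_0=0$.

Thus the linear map sending a trajectory to $u_0$ factors through the stored samples. By time invariance, there is a law (3) with $S_c=\{1,\dots,\ell'_c\}$ and $D\mathcal K^\star=N$. Lemma 2 makes it stabilizing without increasing the largest lag of any channel.

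*Part 2.* We prove the following claim.

> If (10) fails and $m+1$ entries of $\ell$ are finite, there are an integer $i_0$ and a neighborhood of $(\mathcal K^\star_1,\dots,\mathcal K^\star_{i_0})$ that contains the first $i_0$ Markov parameters of no controller obeying $\ell$, whether stabilizing or not.

The claim and Lemma 1 give the positive gap. They also give non-attainment for every $\ell$ violating (10), because a controller obeying $\ell$ obeys the finite budget $(|S_c|)_c$, which violates (10) as well.

For an output channel $c$, column $c$ of $\mathcal K_1$ is $\kappa_{c,1}$ if $1\in S_c$, and zero otherwise. By (G1), applied to a channel set containing $c$, no column of $\mathcal K_1^\star$ vanishes. This proves the claim if some output has budget zero.

Otherwise $q\le\sigma(\ell)\le n-1$, so $d\ge1$. Choose $e\notin\mathcal I$ with $\ell_e<\infty$. Consider a controller obeying $\ell$ for which $\mathcal K_1^{\mathcal I}$ is invertible, as it is near $\mathcal K_1^\star$. Let $g$ be its test trajectory (7).

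The channels in $\mathcal I\cup\{e\}$ use at most $\sigma(\ell)+\ell_e$ lags. By the pigeonhole principle, some block $\{t,\dots,t+d\}$ contains none of them, where

$$1\le t\le t_0:=1+(\sigma(\ell)+\ell_e)(d+1).$$

The bound $t_0$ does not depend on how large the lags are. Define

$$\mathcal T=\{(c,j):c\in\mathcal I,\ j\in S_c,\ j<t\}\ \cup\ \{(c,0):c\in\mathcal I\text{ an input}\}.$$

Then

$$|\mathcal T|\le\sigma(\ell)+m-q\le d+m-1.\tag{11}$$

For an input $c$, let $\kappa_{c,0}$ be minus the $c$th unit vector, so that $u_k$ moves to the right side of (3).

Evaluate (3) along $g$ at $k=t,\dots,t+d-1$. Channel $e$ contributes nothing, since $k\ge1$ and $k\notin S_e$. The other channels outside $\mathcal I$ vanish. A lag $j\ge t$ of a channel in $\mathcal I$ satisfies $j\ge t+d+1\ge k+2$, so it contributes nothing either. Therefore

$$[\kappa_{c,j}]_{(c,j)\in\mathcal T}\;\Gamma=0,\qquad \Gamma=\big[g^c_{k-j}\big]_{(c,j)\in\mathcal T,\ t\le k<t+d}\in\mathbb R^{|\mathcal T|\times d}.$$

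The left factor has rank $m$. Indeed, invertibility of $\mathcal K_1^{\mathcal I}$ forces $1\in S_c$, and hence $t\ge2$ and $(c,1)\in\mathcal T$, for each output $c\in\mathcal I$. These $q$ columns and the $m-q$ columns $\kappa_{c,0}$ form a matrix with determinant $\pm\det\mathcal K_1^{\mathcal I}$. By (11),

$$\operatorname{rank}\Gamma\le|\mathcal T|-m<\min\{|\mathcal T|,d\}.\tag{12}$$

Now form the same matrix from the test trajectory of $\mathcal K^\star$. All its indices satisfy $k-j\ge1$, so (9) gives

$$\Gamma^\star=\big[f_cZ^{-j}\big]_{(c,j)\in\mathcal T}\;Z^{t-1}\,\big[b_e\ \ Zb_e\ \cdots\ Z^{d-1}b_e\big].$$

By (G1)–(G3), $\Gamma^\star$ has full rank $\min\{|\mathcal T|,d\}$. There are only finitely many possible pairs $(t,\mathcal T)$. For each, $\Gamma$ depends continuously on the first $i_0=t_0+d+1$ Markov parameters. All these matrices therefore have full rank on one neighborhood of the parameters of $\mathcal K^\star$, and there (12) is impossible. ∎

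**Corollary 1.** Under Assumption 1, for almost every plant, the least value of $\sum_c|S_c|$ among stabilizing controllers (3) with cost $J^\star$ is $n+p\lceil n/m\rceil$. On any lag sets achieving this minimum, the optimal gain is unique.

*Proof.* If $\sigma(\ell)\ge n$, the $m$th smallest entry is at least $\lceil n/m\rceil$, and so are the remaining $p$ entries. Equality is obtained by spreading $n$ as evenly as possible over the inputs and giving each output $\lceil n/m\rceil$.

If two optimal gains on the same lag sets differed, a nonzero row of their difference would be a linear relation among the stored samples, valid whenever $u=\mathcal K^\star y$. Eliminating one sample would implement $\mathcal K^\star$ with less memory, contrary to the claim in Part 2. ∎

**Remark 1.** The positive gap can fail if only $m$ entries of $\ell$ are finite. If $A_c$ is Schur, truncations of the impulse response of $\mathcal K^\star$ approach $J^\star$ and store no inputs. □

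### B. Selecting Output Samples

**Theorem 2.** Under Assumption 1, the following hold for almost every plant. For $r\le pL$, a lossless selector with $r$ rows and window $L$ exists if and only if $mL\ge n$ and

$$r\ \ge\ \begin{cases}\max\{p,\ n-(m-p)L\},&p\le m,\\[2pt] n+(p-m)\lceil n/m\rceil,&p>m.\end{cases}\tag{13}$$

Moreover:

1. If $p\le m$, every selector that keeps the newest $\ell_c\ge1$ samples of each output, $n$ in total, is admissible and lossless.

2. If $p>m$, there is $\gamma>0$ such that $J\ge J^\star+\gamma$ for every $L$, every selector with fewer than $n+(p-m)\lceil n/m\rceil$ rows, and every stabilizing $K_z$. This covers all admissible selectors.

*Proof.* A selector gives budget $L$ to each input, and budgets $\ell_c\le L$ with sum $r$ to the outputs. Thus $\sigma(\ell)\le mL$, and $mL\ge n$ is necessary by Theorem 1.

If $p\le m$, then $\sigma(\ell)=r+(m-p)L$. Every output can be read exactly when $r\ge p$. This gives the first line of (13).

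If $p>m$, then $\sigma(\ell)$ is the sum of the $m$ smallest output budgets. When this sum is at least $n$, each of the other $p-m$ output budgets is at least $\lceil n/m\rceil$. Conversely, spread $n$ evenly over $m$ outputs and give $\lceil n/m\rceil\le L$ to each of the others. Every output is then read, since $m\le n$. This gives the second line of (13).

The selectors in statement 1 satisfy (10), so they are lossless. The rows of $\bar\Theta\mathcal O_L$ are $C_cA^{L-j}$ for $1\le j\le\ell_c$, where $C_c$ is the row of $C$ for output $c$. Their determinant is a polynomial in $(A,C)$. It is nonzero for $A=\operatorname{diag}(1,\dots,n)$ and indicator rows $C_c$, as in Lemma 4. This proves admissibility almost everywhere.

For statement 2, give every input an infinite budget. There are finitely many output budgets with sum below the threshold. Each violates (10) and has $p\ge m+1$ finite entries. Let $\gamma$ be the smallest of the gaps supplied by Theorem 1. ∎

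**Remark 2.** For generic plants with $p>m$, the gap applies to every method that returns a gain on the lifted state of [1], whatever the amount of data. For generic plants with $p\le m$, which includes the dimensions of the reactor example in [1], the lifted state need not cause any loss. The choice of rows still matters. By the first step of the claim above, omitting the newest sample of any output leaves a positive gap. Gaussian elimination should therefore give priority to recent rows. □

### C. Mixing Output Samples

A general matrix $\bar\Theta$, such as the least-squares compression $\mathcal O_L^\dagger$, uses every output sample. The next theorem shows that this does not restore optimality unless $\bar\Theta$ depends on the noise statistics.

**Theorem 3.** Let Assumption 1 hold with $p>m$, and fix $Q,R$. For almost every plant, every $L$, and every $\bar\Theta\in\mathbb R^{r\times pL}$ with $r<pn/m$, the pairs $(W,V)$ for which $\bar\Theta$ is lossless form a Lebesgue null set.

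*Proof.* Partition

$$F\big(I-\lambda(A-HC)\big)^{-1}H=[M'\ \ M''],$$

with $M'$ of size $m\times m$. Let $\rho(A,C,F,H)$ collect the first $2n+1$ Taylor coefficients of $M'^{-1}M''$. This is a rational map, defined where $M'(0)$ is invertible. Put $\beta=np-m^2$.

*Step 1: $\partial\rho/\partial H$ has rank at least $\beta$ somewhere.* Take $C=0$ and $F=[I\ 0]$, partition $A$ accordingly, and write

$$H=\begin{bmatrix}T&Y_1\\ XT&XY_1+Y_2\end{bmatrix},\qquad T\in\mathbb R^{m\times m}\text{ invertible}.$$

The equation $M'a+M''b=0$ says that the solution of $(\lambda^{-1}I-A)\xi=H(a,b)$ has the form $\xi=(0,\zeta)$. Equivalently,

$$-A_{12}\zeta=Ta+Y_1b,\qquad(\lambda^{-1}I-A_{22}+XA_{12})\zeta=Y_2b.$$

Hence

$$M'^{-1}M''=T^{-1}Y_1+T^{-1}A_{12}\big(\lambda^{-1}I-A_{22}+XA_{12}\big)^{-1}Y_2.\tag{14}$$

By the dual of Brunovský's theorem [13], observable pairs of given dimensions form finitely many orbits under similarity, output injection and output coordinate changes. The orbits are semialgebraic, so one has nonempty interior. Choose $(A_{22},A_{12})$ in it.

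As $H$ varies, (14) then produces the transfer matrices of an open set of minimal realizations of order $n-m$ and size $m\times(p-m)$. Two such realizations have the same $\rho$ exactly when they are similar [9]. The image of $H\mapsto\rho$ thus has dimension at least

$$(n-m)m+(n-m)(p-m)+m(p-m)=\beta.$$

So some $\beta\times\beta$ minor of $\partial\rho/\partial H$ is a nonzero rational function of $(A,C,F,H)$. View its numerator as a polynomial in $H$, and apply Lemma 3 to a nonzero coefficient. For almost every plant, the minor is then defined and nonzero for almost every $H$. Note that $F$ does not depend on $(W,V)$.

*Step 2: $(W,V)\mapsto H$ is a submersion almost everywhere.* We may assume that $A$ is invertible and $C$ has rank $p$. The map $(W,V)\mapsto(\Sigma,\Sigma_\nu)$ has the smooth left inverse

$$V=\Sigma_\nu-C\Sigma C^\top,\qquad W=\Sigma-A\Sigma A^\top+A\Sigma C^\top\Sigma_\nu^{-1}C\Sigma A^\top.$$

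It is therefore a diffeomorphism onto an open set of pairs of symmetric matrices. In coordinates with $C=[I\ 0]$, the blocks of $A^{-1}H$ are $\Sigma_{11}\Sigma_\nu^{-1}$ and $\Sigma_{21}\Sigma_\nu^{-1}$.

At $\Sigma_\nu=I$, with $\Sigma_{11}$ diagonal and having distinct entries, the differential of the first block is $\delta\Sigma_{11}-\Sigma_{11}\delta\Sigma_\nu$. Its skew part is set freely by $\delta\Sigma_\nu$, and its symmetric part by $\delta\Sigma_{11}$. The second block is set freely by $\delta\Sigma_{21}$. The rational map $(\Sigma,\Sigma_\nu)\mapsto H$ is thus a submersion outside a proper algebraic set.

*Step 3: dimension count.* By Steps 1 and 2, some $\beta$ coordinates of $\rho$ define a submersion on an open set of pairs $(W,V)$ of full measure. Suppose $\bar\Theta$ is lossless at such a pair. Write $\bar\Theta\mathcal Y_k=\sum_j\Theta_jy_{k-j}$ and $K_z=[K_u\ K_y]$. Lemma 1 gives

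$$D^{-1}K_y\sum_j\Theta_j\lambda^j=\mathcal K^\star=\big(I-\lambda F(I-\lambda A_o)^{-1}B\big)^{-1}\lambda\,[M'\ \ M''].$$

In particular, $K_y\Theta_1=FH$, so $K_y$ has rank $m$. Left factors cancel in $M'^{-1}M''$. Hence $\rho$ is a rational function of the row space of $K_y$, determined by $\bar\Theta$ alone. It therefore lies in a fixed semialgebraic set of dimension at most $m(r-m)<\beta$. The projection of this set onto the $\beta$ coordinates is null, and so is its preimage under a submersion. ∎

When $m$ divides $n$, the second line of (13) equals $pn/m$. In that case, selection is as economical as any fixed linear compression of the outputs.

With the noise model, $n$ rows suffice. The construction is the classical polynomial form of an observer-based controller [9], arranged as a lifted state. Write

$$\pi(\lambda)=\det(I-\lambda A_o)=1+\sum_{j=1}^n\pi_j\lambda^j,\qquad \operatorname{adj}(I-\lambda A_o)=\sum_{j=1}^n\Lambda_j\lambda^{j-1}.$$

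**Proposition 1.** For every plant satisfying Assumption 1, the matrix defined by

$$L=n,\qquad\bar\Theta\mathcal Y_k=\sum_{j=1}^n\Lambda_jHy_{k-j}$$

is lossless for all $Q,R\succ0$. It is admissible if and only if $A$ and $A_o$ have no common eigenvalue, which holds for almost every plant.

*Proof.* The matrix $\bar\Theta$ does not depend on $Q,R$. Take

$$u_k=\sum_{j=1}^n(F\Lambda_jB-\pi_jI)u_{k-j}+F\bar\Theta\mathcal Y_k.$$

Then $D=\pi\,(I-\lambda F(I-\lambda A_o)^{-1}B)$ and $N=\pi\lambda F(I-\lambda A_o)^{-1}H$. Thus $D^{-1}N=\mathcal K^\star$ and $\det D=\pi^{m-1}\det(I-\lambda A_c)$. By (6), $\chi=\pi^m\det(I-\lambda A_f)$, so the law is stabilizing.

With $\Lambda_1=I$ and $\Lambda_{n+1}=0$, we have $\Lambda_{j+1}-\Lambda_jA_o=\pi_jI$. Using $HC=A-A_o$, the following sum telescopes:

$$\bar\Theta\mathcal O_n=\sum_{j=1}^n\Lambda_j(A-A_o)A^{n-j}=A^n+\sum_{j=1}^n\pi_jA^{n-j}.$$

This is the characteristic polynomial of $A_o$ evaluated at $A$. It is invertible exactly when the two spectra are disjoint, and Lemma 3 completes the proof. ∎

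## V. An Example with Unbounded Loss

Theorem 2 does not quantify the gap. We now show that the cost ratio can be arbitrarily large in the smallest dimensions with $p>m$. Consider an integrator driving a slow, weakly observed unstable mode:

$$A=\begin{bmatrix}1+\eta^2&\eta\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}\eta^2&0\\0&1\end{bmatrix},\quad Q=W=V=I,\quad R=1.\tag{15}$$

For $\eta>0$, this plant is controllable and observable, and $A$ is nonsingular, as required in [1]. Its lifted state keeps $n=2$ output samples.

**Theorem 4.** For (15) with $0<\eta\le1/10$, we have $J^\star\le420$. Every stabilizing controller (3) that uses at most two output samples, at any lags and with any input memory, satisfies

$$J\ge\frac1{8\eta}.$$

*Proof.* Put $a=1+\eta^2$.

*Upper bound.* Let $\zeta=\eta x^{(1)}$, and use the strictly causal controller

$$\begin{aligned}\hat\zeta_{k+1}&=(1-\eta^2)\hat\zeta_k+2\eta y^{(1)}_k+\eta^2y^{(2)}_k,\qquad \hat x^{(2)}_{k+1}=y^{(2)}_k+u_k,\\ u_k&=-2a\hat\zeta_k-(1+2\eta^2)\hat x^{(2)}_k.\end{aligned}$$

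Define $e^{(1)}=\zeta-\hat\zeta$, $e^{(2)}=x^{(2)}-\hat x^{(2)}$, $\omega=x^{(2)}+2\zeta$ and $\theta=2ae^{(1)}+(1+2\eta^2)e^{(2)}$. The loop takes the stable triangular form

$$\begin{aligned}e^{(1)}_{k+1}&=(1-\eta^2)e^{(1)}_k+\eta w^{(1)}_k-2\eta v^{(1)}_k-\eta^2v^{(2)}_k,& e^{(2)}_{k+1}&=w^{(2)}_k-v^{(2)}_k,\\ \zeta_{k+1}&=(1-\eta^2)\zeta_k+\eta^2\omega_k+\eta w^{(1)}_k,&\omega_{k+1}&=\theta_k+w^{(2)}_k+2\eta w^{(1)}_k.\end{aligned}$$

The stationary variances of $e^{(1)}$ and $e^{(2)}$ are $(5+\eta^2)/(2-\eta^2)$ and $2$. Writing $\|\cdot\|$ for the stationary root mean square, we obtain in turn

$$\|\theta\|\le4.7,\qquad\|\omega\|\le\sqrt{4.7^2+1.04}<5,\qquad\|\zeta\|\le\|\omega\|+1\le6,\qquad\|x^{(2)}\|\le17.$$

Since $u=\theta-\omega-2\eta^2(\zeta+x^{(2)})$, also $\|u\|\le11$. Therefore $J^\star\le2+36\eta^2+17^2+11^2<420$.

*Lower bound.* Write the controller as $Du=N_1y^{(1)}+N_2y^{(2)}$. The polynomials $N_1,N_2$ have at most two terms in total. By (5),

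$$\chi=(1-a\lambda)(1-\lambda)D-\lambda\varphi,\qquad\varphi=\eta^3\lambda N_1+(1-a\lambda)N_2.$$

Stability requires $\chi(1/a)\ne0$, so $N_1\ne0$. The closed-loop maps from $w^{(2)},v^{(1)},v^{(2)}$ to $x^{(2)}$ are $\lambda T_0,T_1,T_2$, where

$$T_0=\frac{(1-a\lambda)D}{\chi},\qquad T_i=\frac{\lambda(1-a\lambda)N_i}{\chi}\quad(i=1,2).$$

Each has $\|T_i\|_2^2\le J$. By Cauchy–Schwarz,

$$|T_i(\lambda)|\le\frac{\|T_i\|_2}{\sqrt{1-\lambda}}\qquad(0\le\lambda<1).\tag{16}$$

We also have the identity

$$(1-\lambda)T_0-1=\frac{\lambda\varphi}{\chi}=\frac{\eta^3\lambda}{1-a\lambda}T_1+T_2.\tag{17}$$

Suppose $J<1/(8\eta)$. Put $\delta=1/(4J)$ and $\lambda_1=1-\delta$. Since $J\ge\operatorname{tr}V=2$, we have $2\eta<\delta\le1/8$. By (16) and (17),

$$|\lambda\varphi/\chi|\ge\tfrac12\quad\text{on }[\lambda_1,1].\tag{18}$$

At $\lambda_1$, we have $1-a\lambda_1\ge\delta-\eta^2\ge\delta/2$. The first term on the right of (17) thus has modulus at most

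$$\frac{2\eta^3}{\delta}\sqrt{\frac J\delta}=16J^2\eta^3<\frac14.$$

By (18), $|T_2(\lambda_1)|>1/4$. Hence $N_2\ne0$, so $N_1=\alpha_1\lambda^{j_1}$ and $N_2=\alpha_2\lambda^{j_2}$ are monomials. Moreover, the second term of $\varphi(\lambda_1)$ dominates the first, so $\varphi(\lambda_1)$ has the sign of $\alpha_2$.

By (16), $\|T_2\|_2>\sqrt\delta/4=1/(8\sqrt J)$. On the unit circle, $|T_1|=|\alpha_1/\alpha_2|\,|T_2|$, whatever the lags. Consequently,

$$|\alpha_1/\alpha_2|=\|T_1\|_2/\|T_2\|_2<8J<1/\eta.$$

Then $\varphi(1)=\eta^2(\eta\alpha_1-\alpha_2)$ has the sign of $-\alpha_2$. So $\varphi$ vanishes somewhere in $(\lambda_1,1)$, contradicting (18). ∎

For the same plant, Proposition 1 attains $J^\star$ with two *combinations* of output samples and a window of length two.

## VI. Conclusion

This paper determined how much input–output memory a linear implementation of the strictly causal LQG controller requires. Under Assumption 1 and for almost every plant, every output must be read and the $m$ shortest buffers must together hold $n$ samples. A lifted state with $n$ selected output samples can therefore be lossless when there are at least as many actuators as sensors. With more sensors than actuators, it generically incurs a loss that neither more data nor a longer window removes. Optimality is recovered by keeping $(p-m)\lceil n/m\rceil$ further samples, or by mixing the samples through the Kalman gain. Two questions remain open here: the exact size of the gap for a given plant, and the corresponding limits for compressions that mix inputs with outputs, as in [4].
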